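\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Rips}{\mathcal{R}}
\newcommand{\fkx}{\mathfrak{x}}
\newcommand{\fkt}{\mathfrak{t}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{On the Topology of Random Samples:\\ Rips Complexes of Singular Varieties in the Euclidean and Arc-Length Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many random points reveal the topology of a singular variety, and how accurate must they be? Let $X$ be a connected compact semialgebraic set, with its Euclidean or its arc-length metric. Let $\mu$ be a probability measure on $X$ that gives mass at least $\kappa\lambda^k$ to every ball of radius $\lambda\le1$, where $\kappa>0$ and $k\ge1$. We show that, for small $r$, the Vietoris--Rips complex at scale $r$ of $r^{-(3k-1)}$ independent points is homotopy equivalent to $X$ with high probability. The sampler may err by $r^{3k-1}$ in total variation, and the distances by $r^3$. In the Euclidean metric, the exponent $3k-1$ is optimal in the worst case for every integer $k$. For a polynomial curve sampled by arc-length, the resulting scale is $N^{-1/2}$ for $N$ points.

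We also extend the theorems of Hausmann and Latschev from Riemannian manifolds to the arc-length metric of every connected compact semialgebraic set. At a small scale $r$, the Gromov--Hausdorff error may be $r^3$, and the exponent $3$ is optimal in the worst case. How small $r$ must be depends on $X$ and $\mu$, and is not made explicit.
\end{abstract}

\section{Introduction}

Suppose that all we know about a compact semialgebraic set $X\subset\bbR^n$ is a table of distances between $N$ random points on it. The usual guess for the topology of $X$ is the \emph{Vietoris--Rips complex} at some scale $r$, whose simplices are the sets of points at mutual distance at most $r$. For manifolds, this guess is known to be correct for suitable $N$ and $r$. We prove that it is also correct when $X$ has arbitrary singularities, whether distances are measured in $\bbR^n$ or by arc-length inside $X$.

\subsection{Singular Varieties: What should a sampler deliver?}

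Chalkis, Katsamaki and Tonelli-Cueto~\cite{CKT} bound the cost of producing a point on a polynomial curve whose law is within $2^{-\ell}$ of the arc-length measure in total variation. Their motivation is topological data analysis on algebraic varieties~\cite{BKSW,BM}. They ask for a link between the samples that one can generate and the hypotheses of results such as the Niyogi--Smale--Weinberger theorem~\cite{NSW}.

Sampling error is only one part of this problem. The first figure of~\cite{CKT} shows random points on the curve $(3t^3-2t,2t^2)$. This curve crosses itself, so its reach is zero and~\cite{NSW} does not apply, even to a perfect sampler. To know what a sampler should deliver, we need a theorem that accepts singular sets and says how to choose $N$, $r$ and $\ell$.

\subsection{Rips Complexes of Samples: State of the art}

\emph{Arc-length metric.} Hausmann~\cite{Hau} proved that a closed Riemannian manifold is homotopy equivalent to its own Rips complex at small scales. Latschev~\cite{Lat} proved the same for every metric space close enough to the manifold in the Gromov--Hausdorff distance. His theorem was made quantitative in~\cite{Maj}, and extended to spaces of curvature bounded above~\cite{KMT} and to spaces with centers~\cite{Cen}. These extensions rest on small sets having a circumradius definitely smaller than their diameter. That property already fails on the horn $x^2+y^2=z^4$ (see \S\ref{sec:horn}). The standard finiteness arguments of real algebraic geometry do not apply directly either, because the arc-length distance is not a semialgebraic function in general.

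\emph{Euclidean metric.} Rips complexes recover sets of positive reach and certain sets of positive $\mu$-reach~\cite{ALS,Kim}, which excludes cusps. For a polyhedron, some finite subset has the correct Rips complex~\cite{AFV}. More singular sets can be treated with unions of balls~\cite{CCL}. Their homology can also be obtained from a pair of Rips complexes at different scales~\cite{CO}, which is economical but gives no complex of the correct homotopy type. For random points on convex bodies and flat tori, topology is recovered at scales of order $(\log N/N)^{1/k}$, where $k$ is the dimension~\cite{Kah,BW}. We will see that singularities can change the power of $N$.

\subsection{Analyzed Method and Contributions}

Throughout, $X\subset\bbR^n$ is a connected compact semialgebraic set. (In general, one treats the components separately.) We write $d$ for either the Euclidean distance on $X$ or the \emph{arc-length distance}, the infimum of the lengths of paths in $X$. We say that a Borel probability measure $\mu$ on $X$ \emph{has exponent $k\ge1$} if, for some $\kappa>0$, the open $d$-balls satisfy
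\begin{equation}\label{eq:mass}
\mu(B(x,\lambda))\ge\kappa\lambda^k\qquad(x\in X,\ 0<\lambda\le1).
\end{equation}
The uniform measure on a set of pure dimension always has some exponent. For a curve, the exponent is $1$ (see \S\ref{sec:uniform}).

\begin{theo}\label{thm:random}
Let $d$ be either distance and let $\mu$ have exponent $k$. There are $\rho,\theta>0$, depending on $X$, $k$ and $\kappa$, with the following property. Let $0<r\le\rho$ and
\[
N\ge r^{-(3k-1)}.
\]
Let $\fkx_1,\dots,\fkx_N\in X$ be independent random points whose laws are within $r^{3k-1}$ of $\mu$ in total variation. Then, with probability at least $1-\exp(-r^{-\theta})$, the Rips complex is homotopy equivalent to $X$ at every scale in $[r,\rho]$. This holds simultaneously for all tables that give the distances $d(\fkx_i,\fkx_j)$ with error at most $r^3$.
\end{theo}

In the setting of~\cite{CKT}, this gives a rule that is the same for all curves.

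\begin{cor}\label{cor:curves}
Let $\gamma:[-1,1]\to\bbR^n$ be a non-constant polynomial curve. Let $\fkt_1,\dots,\fkt_N$ be independent parameters whose laws are within $1/N$, in total variation, of the law with density proportional to $\|\gamma'\|$. With probability tending to $1$ as $N\to\infty$, the Euclidean Rips complex of the points $\gamma(\fkt_i)$ at scale $N^{-1/2}$ is homotopy equivalent to the image of $\gamma$.
\end{cor}

Thus $\ell=\lceil\log_2N\rceil$ is enough accuracy for the sampler of~\cite{CKT}. Our second result is deterministic. It gives the theorems of Hausmann and Latschev for singular varieties, in the intrinsic form in which they were stated.

\begin{theo}\label{thm:latschev}
Let $d$ be the arc-length distance. There is $\rho>0$, depending on $X$, with the following property. If $0<r\le\rho$ and $Y$ is a metric space at Gromov--Hausdorff distance at most $r^3$ from $(X,d)$, then the Rips complex of $Y$ at scale $r$ is homotopy equivalent to $X$. In particular, this holds for $Y=(X,d)$.
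\end{theo}

On a $k$-dimensional set, $r^{-(3k-1)}$ points leave gaps of order at least $r^{3-1/k}$. So Theorem~\ref{thm:random} does not follow from Theorem~\ref{thm:latschev}. Particular sets allow better exponents, but the whole class does not.

\begin{theo}\label{thm:sharp}
\textup{(a)} Let $k\ge1$ be an integer and $1/(3k-1)<\alpha<1/k$. There is a contractible compact semialgebraic set of pure dimension $k$, whose uniform measure has exponent $k$ in the Euclidean metric, with the following property. With probability tending to $1$, the Euclidean Rips complex of $N$ independent uniform points at scale $N^{-\alpha}$ has $H_1\ne0$. For $k=1$, the set is a plane polynomial curve.

\textup{(b)} Let $\alpha<3$. There is a contractible compact semialgebraic surface $X$ with the following property. For all small $r$, some metric space at Gromov--Hausdorff distance at most $r^\alpha$ from $X$, with its arc-length distance, has a Rips complex with $H_2\neq0$ at scale $r$.
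\end{theo}

The proofs rest on one geometric fact. In any small ball of radius about $r$, all the tangent spaces of $X$ almost pass through a common point $c$, which may lie far outside the ball. We correct $x\mapsto c-x$ to a Lipschitz vector field tangent to $X$. If two points are at distance about $r$ and the one farther from $c$ follows this field, their distance decreases (Theorem~\ref{thm:flow}). A sample point near the flow line serves equally well. In the worst case, such points fill a tube of length $r^2$ and width $r^3$, which explains the exponent $3k-1=2+3(k-1)$.

\subsection{Related Ideas}

Simplifying a Rips complex by removing the vertex farthest from a center is a known device~\cite{Lat,Kah,AFV}, and so is the study of links along the filtration~\cite{Zar,BP}. The proof of Proposition~\ref{prop:center} is a curve selection argument of the kind used for Whitney conditions and gradient inequalities~\cite{Kur}. At a \emph{fixed} point, the conical structure of a subanalytic set is well understood, also metrically~\cite{BL,Val}. Here we need estimates that are uniform in the point. We use two substantial published results: Lipschitz stratifications (Theorem~\ref{thm:strat}) and the Kurdyka--Orro decomposition (Theorem~\ref{thm:KO}). Finally, small scales are essential: at larger ones, arbitrarily dense samples of an ellipse have different Rips complexes~\cite{AAR}.

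\subsection*{Notation}

A \emph{table} on a set $P$ is a symmetric function $D:P\times P\to\bbR$ that vanishes on the diagonal. It need not satisfy the triangle inequality. The simplices of $\Rips(P,s)$ are the finite subsets of $P$ on which $D\le s$. A map $a\mapsto\bar a$ from $P$ to $X$ has \emph{distortion at most $\delta$} if $|D(a,b)-d(\bar a,\bar b)|\le\delta$ for all $a,b$.

A subset of $X$ is \emph{$\lambda$-dense} if every point of $X$ is within $d$-distance $\lambda$ of it. It is \emph{$\lambda$-separated} if its points are at mutual $d$-distance at least $\lambda$. The norm $\|\cdot\|$ is Euclidean, and $\|x-y\|\le d(x,y)$ for both distances. For semialgebraic choice, Puiseux expansions and triangulations, see~\cite{BCR}.

\subsection*{Organization of the paper}

In \S\ref{sec:correct} we give a criterion for a Rips complex to be correct. In \S\ref{sec:fields} we construct the vector fields, and in \S\ref{sec:flow} we show that their flows shorten distances. We prove Theorems~\ref{thm:random} and~\ref{thm:latschev} in \S\ref{sec:sampling}, and Theorem~\ref{thm:sharp} in \S\ref{sec:sharp}.

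\section{When is a Rips complex correct?}\label{sec:correct}

\subsection{The arc-length distance}

\begin{theo}[{\cite[Proposition 3]{KO}}]\label{thm:KO}
For every $\eta>0$, the set $X$ is a finite union of closed sets $A_1,\dots,A_M$ such that any two points $x,y$ of the same $A_j$ are joined by a path in $X$ of length at most $(1+\eta)\|x-y\|$.
\end{theo}

Consequently, the arc-length distance is finite and induces the usual topology on $X$. By the Arzel\`a--Ascoli theorem, shortest paths exist.

\subsection{Changing the scale}

\begin{defi}\label{def:descend}
A finite set $P$ with a table $D$ \emph{descends at} $s>0$ if, for every pair $u,v$ with $D(u,v)=s$, there is a function $h:P\to\bbR$ with the following property. Every $a\in P$ with
\[
D(a,u)\le s,\qquad D(a,v)\le s,\qquad h(a)\ge\max\{h(u),h(v)\}
\]
has a \emph{successor}. This is a point $a'\in P$ such that $h(a')<h(a)$, and $D(a',b)<s$ whenever $D(a,b)\le s$ and $h(b)\le h(a)$.
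\end{defi}

\begin{prop}\label{prop:descend}
Let $0<r\le r'$. If $P$ descends at every $s\in(r,r']$, then the inclusion $\Rips(P,r)\subset\Rips(P,r')$ is a homotopy equivalence.
\end{prop}

\begin{proof}
Insert the missing edges one at a time, in non-decreasing order of $D$, and take the flag complex at each step. When we insert an edge $uv$ with $D(u,v)=s$, all pairs with $D<s$ are edges, and all edges have $D\le s$. Let $\Lambda$ be the flag complex on the common neighbors of $u$ and $v$. The insertion attaches the join $uv*\Lambda$ along the suspension $\partial(uv)*\Lambda$. So it suffices to show that $\Lambda$ is contractible.

We may assume that $h(u)\ge h(v)$. Delete the vertices $a$ of $\Lambda$ with $h(a)>h(u)$, in non-increasing order of $h$. Consider the moment at which $a$ is deleted. Its successor satisfies $D(a',b)<s$ for $b=a,u,v$, and for every remaining neighbor $b$ of $a$ in $\Lambda$. Since $D(u,v)=s$, the point $a'$ is neither $u$ nor $v$, so it is a vertex of $\Lambda$. It is still present and differs from $a$, because $h(a')<h(a)$. Hence the link of $a$ is a cone with apex $a'$, and deleting $a$ preserves the homotopy type.

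Every vertex left at the end has $h\le h(u)$. By the same reasoning, the successor of $u$ is one of these vertices and is adjacent to all the others. What is left is therefore a cone.
\end{proof}

\subsection{Comparing with the variety}

\begin{prop}\label{prop:compare}
For every $s_0>0$ there is $\rho\in(0,s_0)$ with the following property. Let $0<r\le\rho$. Let $P$ be a set with a table, and with a map to $X$ that has distortion at most $r/4$ and an $r/4$-dense image. If the inclusion $\iota:\Rips(P,r)\to\Rips(P,s_0)$ is a homotopy equivalence, then $\Rips(P,r)\simeq X$.
\end{prop}

\begin{proof}
Since $X$ is triangulable, there is a retraction $\pi$ of a compact neighborhood of $X$ onto $X$. By uniform continuity, we can choose $\rho\le s_0/4$ such that $\pi(z)$ is defined and $d(\pi(z),x)\le s_0/4$ whenever $x\in X$ and $\|z-x\|\le2\rho$.

Define $g:\Rips(P,r)\to X$ by $g(\sum\lambda_aa)=\pi(\sum\lambda_a\bar a)$. Take a finite partition of unity $(\phi_a)$ on $X$ subordinate to the balls $B(\bar a,r/3)$, and put $f(x)=\sum\phi_a(x)a$. Since $2r/3+r/4<r$, this defines a map $f:X\to\Rips(P,r)$.

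The point $\sum\phi_a(x)\bar a$ is within $r/3$ of $x$. Applying $\pi$ to the segment between them shows that $gf\simeq\mathrm{id}$.

Now let $w$ lie in a simplex $\sigma$ of $\Rips(P,r)$. The vertices of $\sigma$, and those of the smallest simplex containing $fg(w)$, all map to points within $d$-distance $s_0/4$ of $g(w)$. Together they span a simplex of $\Rips(P,s_0)$. Hence $\iota fg\simeq\iota$ by a linear homotopy, and so $fg\simeq\mathrm{id}$.
\end{proof}

\section{Vector fields close to a homothety}\label{sec:fields}

Consider a filtration $X^0\subset X^1\subset\dots\subset X^m=X$ by closed semialgebraic sets. We require $X^0$ to be finite and non-empty, and each $X^j\setminus X^{j-1}$ to be empty or a $C^1$ submanifold of dimension $j$. Write $T_x$ for the tangent space at $x$ of the stratum through $x$, so that $T_x=0$ for $x\in X^0$. A vector field $V$ on a subset of $X$ is \emph{tangent} if $V(x)\in T_x$ for all $x$.

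\begin{theo}[Lipschitz stratifications~\cite{Mos,Par88,Par94,NV}]\label{thm:strat}
There are such a filtration and a constant $C_0\ge1$ with the following property. If $j\ge1$ and $W$ is compact with $X^{j-1}\subset W\subset X^j$, then every $L$-Lipschitz tangent field on $W$ extends to a $C_0L$-Lipschitz tangent field on $X^j$.
\end{theo}

This is Parusi\'nski's extension property, for a Lipschitz stratification in which some point is a stratum. The usual bound also involves the size of the field on the lowest stratum, which here is zero. We fix this filtration. Lipschitz constants in this section refer to the Euclidean norm.

\subsection{Finding a center}

For $\eps,s>0$ and $p\in X$, put
\[
\omega(x):=\eps s+4\max\{0,\|x-p\|-10s\}.
\]
We call $c\in\bbR^n$ an \emph{$\eps$-center for $(p,s)$} if $\dist(c-x,T_x)\le\omega(x)$ for all $x\in X$.

\begin{prop}\label{prop:center}
For every $\eps>0$ there are $\theta,s_0\in(0,1)$ such that every $(p,s)$ with $p\in X$ and $0<s\le s_0$ has an $\eps$-center $c$ with $\|c-p\|+10s\le s^\theta$.
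\end{prop}

\begin{proof}
Fix $\lambda>0$. We claim that, for all small $s$, every $(p,s)$ has an $\eps$-center within $\lambda$ of $p$.

Suppose not. The statement is semialgebraic in $(p,s)$, so there is a semialgebraic curve $p(s)\in X$, defined for small $s>0$, along which it fails. This curve is bounded, so its Puiseux expansion gives $sp'(s)\to0$. Put $c(s)=p(s)-sp'(s)$. For small $s$, this point is within $\lambda$ of $p(s)$, and hence is not an $\eps$-center. Choose a semialgebraic curve $x(s)\in X$ with $\dist(c-x,T_x)>\omega(x)$.

For small $s$, the curve $x(s)$ stays in one stratum, so $x'\in T_x$. With $y=x-p$, we obtain
\[
\dist(c-x,T_x)\le\|c-x+sx'\|=\|sy'-y\|.
\]
Now consider the Puiseux expansion of the bounded curve $y$. If $y=O(s)$, then $sy'-y=o(s)$. Otherwise its leading exponent lies in $[0,1)$. In that case $\|sy'-y\|\le(1+o(1))\|y\|$ and $s=o(\|y\|)$. In both cases $\|sy'-y\|\le\omega(x)$ for small $s$. This contradiction proves the claim.

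Thus the semialgebraic function
\[
s\longmapsto\sup_{p\in X}\ \inf\{\|c-p\|: c\text{ is an $\eps$-center for }(p,s)\}
\]
tends to $0$ as $s\to0$. It is therefore bounded by a positive power of $s$ near $0$.
\end{proof}

\subsection{Making the field tangent}

It is essential that the next constant does not depend on $\eps$.

\begin{prop}\label{prop:field}
There is $C\ge1$, depending only on $X$, with the following property. If $c$ is an $\eps$-center for $(p,s)$, then there is a $C$-Lipschitz tangent field $V$ on $X$ with
\[
\|V(x)-(c-x)\|\le C\omega(x)\qquad(x\in X).
\]
\end{prop}

\begin{proof}
Write $e(x)=V(x)-(c-x)$, and note that $\omega$ is $4$-Lipschitz. On $X^0$, the field $V=0$ satisfies $\|e\|\le\omega$. Suppose that $V$ has been defined on $X^{j-1}$ with a constant $C'\ge1$ in place of $C$.

Choose a maximal set $Z\subset X^j\setminus X^{j-1}$ such that
\[
\|z-x\|\ge(\omega(z)+\omega(x))/8\qquad\text{for all }z\in Z\text{ and }x\in(X^{j-1}\cup Z)\setminus\{z\}.
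\]
It is finite, because $\omega\ge\eps s$. Put $W=X^{j-1}\cup Z$. For $z\in Z$, let $V(z)$ be the orthogonal projection of $c-z$ onto $T_z$. Then $\|e\|\le C'\omega$ on $W$. For $z$ and $x$ as above,
\[
\|e(z)-e(x)\|\le C'(\omega(z)+\omega(x))\le8C'\|z-x\|.
\]
So $V$ is $9C'$-Lipschitz on $W$. By Theorem~\ref{thm:strat}, it extends to a $9C_0C'$-Lipschitz tangent field on $X^j$.

Let $y\in X^j\setminus W$. By maximality, some $x\in W$ satisfies
\[
\|y-x\|<(\omega(y)+\omega(x))/8\le\omega(y)/4+\|y-x\|/2.
\]
Hence $\|y-x\|\le\omega(y)/2$ and $\omega(x)\le3\omega(y)$. It follows that
\[
\|e(y)\|\le\|e(x)\|+(9C_0C'+1)\|y-x\|\le8C_0C'\omega(y).
\]
This completes the induction step, with constant $9C_0C'$.
\end{proof}

\section{Shortening distances by moving one point}\label{sec:flow}

We have no semialgebraic description of shortest paths. We use instead that they are close to polygons with boundedly many sides.

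\begin{lem}\label{lem:polygon}
Let $\eta$ and $M$ be as in Theorem~\ref{thm:KO}. Let $\gamma:[0,L]\to X$ be a shortest path, parametrized by arc-length. For every Lipschitz map $F:[0,L]\to\bbR^n$,
\[
\int_0^L\langle\gamma',F'\rangle\le2M\|F\|_\infty+\sqrt{2\eta}\,L\,\|F'\|_\infty.
\]
\end{lem}

\begin{proof}
Put $\sigma_0=0$. Given $\sigma_{i-1}<L$, choose a set $A_j$ that contains $\gamma(\sigma)$ for values $\sigma>\sigma_{i-1}$ arbitrarily close to $\sigma_{i-1}$. Being closed, it also contains $\gamma(\sigma_{i-1})$. Let $\sigma_i$ be the last time at which $\gamma$ lies in $A_j$. No $A_j$ is used twice, so we reach $L$ in at most $M$ steps.

Write $I_i=[\sigma_{i-1},\sigma_i]$ and $\gamma(\sigma_i)-\gamma(\sigma_{i-1})=l_ie_i$, with $l_i\ge0$ and $\|e_i\|=1$. Since $\gamma$ is a shortest path, $|I_i|\le(1+\eta)l_i$. Therefore
\[
\int_{I_i}\|\gamma'-e_i\|^2=2(|I_i|-l_i)\le2\eta|I_i|.
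\]
Split $\langle\gamma',F'\rangle=\langle e_i,F'\rangle+\langle\gamma'-e_i,F'\rangle$ on $I_i$. The first term integrates to at most $2\|F\|_\infty$. By Cauchy--Schwarz, the second integrates to at most $\sqrt{2\eta}\,|I_i|\,\|F'\|_\infty$. Summing over $i$ gives the bound.
\end{proof}

\begin{theo}\label{thm:flow}
Let $d$ be either distance. There are $\eps,\theta,s_0\in(0,1)$, depending only on $X$, with the following property. For all $p\in X$ and $0<s\le s_0$, there are a point $c\in\bbR^n$ and a flow $\Phi_t:X\to X$, $t\ge0$, as follows. Put
\[
h(x):=\|x-c\|,\qquad R:=\|c-p\|+10s,\qquad\tau:=\eps s^2/R^2.
\]
Then $R\le s^\theta$. Moreover, for $0\le t\le\tau$ and all $a\in X$ with $d(a,p)\le4s$:
\begin{enumerate}
\item[\textup{(F1)}] The map $\Phi_t$ is $2$-Lipschitz for $d$.
\item[\textup{(F2)}] $\|\partial_t\Phi_t(a)-(c-a)\|\le s/100$.
\item[\textup{(F3)}] If $b\in X$ satisfies $h(b)\le h(a)$ and $s/2\le d(a,b)\le3s$, then
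\[
d(\Phi_t(a),b)\le d(a,b)-ts/8.
\]
\item[\textup{(F4)}] If such a point $b$ exists, then $h(a)\ge s/10$.
\end{enumerate}
\end{theo}

\begin{proof}
We choose the constants in the following order. Take $C$ from Proposition~\ref{prop:field}. Put $\eta=1/(2048C^2)$, and take $M$ from Theorem~\ref{thm:KO}. Put $\eps=1/(200C^2M)$ and $\xi=2C\eps\le1/100$. Finally, take $\theta$, $s_0$ and $c$ from Proposition~\ref{prop:center}, and $V$ from Proposition~\ref{prop:field}.

\emph{The flow.} By Kirszbraun's theorem, $V$ extends to a $C$-Lipschitz field on $\bbR^n$. Let $\Phi$ be its flow. At each $x\in X$, the vector $V(x)$ is the velocity of a curve in $X$. Since $X$ is closed, it is invariant under the flow~\cite{Bre}. For $t\le\tau$, the map $\Phi_t$ has Euclidean Lipschitz constant $e^{Ct}\le2$. So it at most doubles the lengths of paths, and (F1) holds for both distances.

Let $x\in X$ satisfy $\|x-p\|\le10s$. Then $\omega(x)=\eps s$ and $h(x)\le R$, so $\|V(x)\|\le2R$. For $t\le\tau$, Gronwall's inequality gives $\|\Phi_t(x)-x\|\le4R\tau\le\eps s$. Hence
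\begin{equation}\label{eq:velocity}
\|V(\Phi_t(x))-(c-x)\|\le2C\eps s=\xi s,
\end{equation}
which proves (F2). Write
\[
\Phi_t(x)=x+t(c-x)+E(t,x),\qquad E(t,x)=\int_0^t\bigl(V(\Phi_u(x))-(c-x)\bigr)\,du.
\]
For $x$ and $t$ as above, $\|\partial_tE\|\le\xi s$ and $\|E\|\le t\xi s$. Also, $E(t,\cdot)$ is $3Ct$-Lipschitz.

\emph{Proof of \textup{(F3)} for the Euclidean distance.} Put $L=d(a,b)\ge s/2$. Since $tR^2\le\eps s^2\le4\eps L^2$, we have
\begin{align*}
\|a+t(c-a)-b\|^2&=(1-t)L^2+t\,h(b)^2-t(1-t)h(a)^2\\
&\le(1-t)L^2+t^2R^2\le\bigl(1-t(1-4\eps)\bigr)L^2.
\end{align*}
Thus $\|\Phi_t(a)-b\|\le L-tL(1-4\eps)/2+t\xi s\le L-ts/8$.

\emph{Proof of \textup{(F3)} for the arc-length distance.} Let $\gamma:[0,L]\to X$ be a shortest path from $a$ to $b$, parametrized by arc-length. It stays within $7s$ of $p$. Put $\phi(\sigma)=1-\sigma/L$, and let each point of $\gamma$ flow for time $t\phi$. This gives a Lipschitz path in $X$ from $\Phi_t(a)$ to $b$:
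\[
\gamma_t(\sigma):=\Phi_{t\phi(\sigma)}(\gamma(\sigma))=\gamma(\sigma)+t\phi(\sigma)(c-\gamma(\sigma))+F(\sigma),
\]
where $F(\sigma)=E(t\phi(\sigma),\gamma(\sigma))$. The bounds on $E$ give
\[
\|F\|_\infty\le t\xi s\le2t\xi L,\qquad\|F'\|_\infty\le t\xi s/L+3Ct\le4Ct.
\]
Almost everywhere, $\gamma_t'=\gamma'+w$ with
\[
w=-t\phi\gamma'+\frac tL(\gamma-c)+F'.
\]
Since $R\ge10s$, we have $\|w\|\le t(1+2R/s+4C)\le3CtR/s$. Hence $\|w\|^2\le9C^2\eps t$. We now integrate the inequality $\|\gamma'+w\|\le1+\langle\gamma',w\rangle+\|w\|^2/2$ and obtain
\[
\operatorname{length}(\gamma_t)\le L-\frac{tL}2+\frac{t}{2L}\bigl(h(b)^2-h(a)^2\bigr)+\int_0^L\langle\gamma',F'\rangle+\frac92C^2\eps tL.
\]
The term involving $h$ is not positive. By Lemma~\ref{lem:polygon} and our choice of constants,
\[
\operatorname{length}(\gamma_t)\le L-tL\Bigl(\frac12-4M\xi-4C\sqrt{2\eta}-\frac92C^2\eps\Bigr)\le L-\frac{tL}4\le L-\frac{ts}8.
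\]

\emph{Proof of \textup{(F4)}.} By (F2), the flow line gives
\begin{equation}\label{eq:displacement}
d(\Phi_t(a),a)\le t\,(h(a)+s/100).
\end{equation}
By (F3) and the triangle inequality, the left side is at least $ts/8$.
\end{proof}

\section{Sampling points from a variety}\label{sec:sampling}

\subsection{The tubes that a sample must meet}

We keep the constants of Theorem~\ref{thm:flow}, and decrease $s_0$ so that $\eps s_0^{-2\theta}\ge20000$.

For each power of two $s\le s_0$, fix a maximal $s$-separated subset of $X$. For each point $p$ of it, fix the data of Theorem~\ref{thm:flow}, and put
\[
\beta:=\frac{\tau s}{200}=\frac{\eps s^3}{200R^2}\ge100s^3.
\]
Fix also a maximal $\beta$-separated subset of $\{x\in X:d(x,p)\le4s,\ h(x)\ge s/10\}$. For each point $z$ of it, define the \emph{tube}
\[
U:=\bigcup_{\tau/2\le t\le\tau}B(\Phi_t(z),\beta).
\]
We call $U$ an \emph{$r$-tube} if $s\ge r/2$. There are finitely many $r$-tubes, and each has $\beta\ge12r^3$. They do not depend on the sample.

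\begin{prop}\label{prop:tubes}
Let $0<r\le s_0$. Let $P$ be a set with a table, and with a map to $X$ that has distortion at most $3r^3$ and whose image meets every $r$-tube. Then $\Rips(P,r')\subset\Rips(P,s_0)$ is a homotopy equivalence for every $r'\in[r,s_0]$.
\end{prop}

\begin{proof}
Suppose first that $P$ is finite. By Proposition~\ref{prop:descend}, it suffices to show that $P$ descends at every $s'\in(r,s_0]$. Let $D(u,v)=s'$, and let $s$ be the power of two with $s\le s'<2s$. Take a point $p$ of the $s$-separated set with $d(\bar u,p)\le s$, and put $h(a):=h(\bar a)$. The distortion is at most $\beta\le s/200$.

Every $a$ with $D(a,u)\le s'$ satisfies $d(\bar a,p)\le4s$. This includes $u$ and $v$. Since $s/2\le d(\bar u,\bar v)\le3s$, property (F4) gives $\max\{h(u),h(v)\}\ge s/10$.

Let $a$ be as in Definition~\ref{def:descend}. Then $d(\bar a,z)\le\beta$ for one of the points $z$ above. Let $a'\in P$ map into the tube of $z$. By (F1), there is $t\in[\tau/2,\tau]$ with
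\[
d(\overline{a'},\Phi_t(\bar a))\le3\beta,\qquad ts\ge100\beta.
\]
We check that $a'$ is a successor of $a$. By (F2) and $h(a)\ge s/10$,
\[
h(a')\le(1-t)h(a)+ts/100+3\beta\le h(a)-9\beta+3\beta<h(a).
\]
Let $b$ satisfy $D(a,b)\le s'$ and $h(b)\le h(a)$. Put $L=d(\bar a,\bar b)$, so that $L\le s'+\beta\le3s$. If $L\ge s/2$, then (F3) gives
\[
D(a',b)\le L-ts/8+4\beta\le s'-12\beta+5\beta<s'.
\]
If $L<s/2$, then \eqref{eq:displacement} and $\tau R\le\eps s/10$ give
\[
D(a',b)\le s/2+\tau(R+s/100)+4\beta<s\le s'.
\]

Now let $P$ be infinite. Every finite subset of $P$ lies in a finite subset whose image meets all $r$-tubes. Spheres and homotopies have compact images, which lie in finite subcomplexes. So the inclusion is a weak homotopy equivalence, and Whitehead's theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:latschev}]
There is a correspondence between $Y$ and $X$ of distortion less than $3r^3$. It yields a map $Y\to X$ with distortion at most $3r^3$ and a $3r^3$-dense image. This image meets every $r$-tube, since each contains a ball of radius $12r^3$. For small $r$, Propositions~\ref{prop:tubes} and~\ref{prop:compare} give $\Rips(Y,r)\simeq X$.
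\end{proof}

\subsection{Random points}

A tube is much longer than it is wide when the center is far away, which is also when it is thinnest.

\begin{lem}\label{lem:mass}
Let $\mu$ have exponent $k$. There is $\kappa'>0$, independent of $r$, such that every $r$-tube $U$ satisfies $\mu(U)\ge\kappa'r^{3k-1-\theta}$.
\end{lem}

\begin{proof}
We have $h(z)\ge s/10$ and $R\le h(z)+14s\le141h(z)$. By (F2), for $t,t'\in[0,\tau]$,
\[
\|\Phi_t(z)-\Phi_{t'}(z)\|\ge|t-t'|\,(h(z)-s/100)\ge|t-t'|\,R/200.
\]
Thus times spaced $2\tau s/R$ apart give disjoint balls of radius $\beta$. The interval $[\tau/2,\tau]$ contains at least $R/(4s)$ such times. By \eqref{eq:mass},
\[
\mu(U)\ge\frac R{4s}\,\kappa\beta^k=\frac\kappa4\Bigl(\frac\eps{200}\Bigr)^k\frac{s^{3k-1}}{R^{2k-1}}.
\]
Finally, $R^{2k-1}\le R\le s^\theta$ and $s\ge r/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Take as \emph{test sets} the $r$-tubes, together with the balls of radius $r/8$ around the points of a maximal $r/8$-separated set. By \eqref{eq:mass}, a $\lambda$-separated set has at most $2^k/(\kappa\lambda^k)$ points for $\lambda\le1$. So there are $r^{-O(1)}$ test sets.

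Since $k\le3k-1-\theta$, we can decrease $\kappa'$ so that the bound of Lemma~\ref{lem:mass} holds for all test sets. For small $r$, each $\fkx_i$ lies in a given test set with probability at least
\[
\kappa'r^{3k-1-\theta}-r^{3k-1}\ge\tfrac12\kappa'r^{3k-1-\theta}.
\]
Hence the probability that some test set is missed is at most
\[
r^{-O(1)}\exp\bigl(-\tfrac12\kappa'r^{-\theta}\bigr)\le\exp(-r^{-\theta/2}).
\]
If none is missed, then the sample is $r/4$-dense and meets every $r$-tube. Propositions~\ref{prop:tubes} and~\ref{prop:compare} then apply to every table with error at most $r^3$. This proves the theorem, with $\theta/2$ in place of $\theta$.
\end{proof}

\subsection{Uniform measures}\label{sec:uniform}

\begin{proof}[Proof of Corollary~\ref{cor:curves}]
Let $X$ be the image of $\gamma$, and let $\mu$ be the law of $\gamma(\fkt)$ when $\fkt$ has density proportional to $\|\gamma'\|$. By the area formula, $\mu$ is at least the length measure on $X$ divided by the length of $\gamma$. Since $X$ is connected, every ball of small radius $\lambda$ contains length at least $\lambda$. So $\mu$ has exponent $1$. Applying $\gamma$ does not increase total variation distances, and we use Theorem~\ref{thm:random} with $r=N^{-1/2}$.
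\end{proof}

\begin{remark}[Higher dimensions]
If $X$ has pure dimension $m\ge1$, its normalized $m$-dimensional Hausdorff measure has some exponent. To see this for the Euclidean distance, let $g(\lambda)$ be the supremum of the radii $g$ such that every $B(x,\lambda)$ has a coordinate projection to $\bbR^m$ containing a ball of radius $g$. This function is semialgebraic and non-decreasing. It is positive by compactness and pure dimensionality. So it is at least a constant times a power of $\lambda$ on $(0,1]$, and projections do not increase Hausdorff measure. The arc-length case follows from the classical H\"older bound $d(x,y)\le C\|x-y\|^b$, with $b>0$; see~\cite{KO}. The exponent may exceed $m$, as it does for the horn.
\end{remark}

\begin{remark}[Estimated distances]
Arc-length distances are seldom known exactly. Our theorems accept any sufficiently accurate estimate, such as shortest-path lengths in a fine neighborhood graph, whose convergence is studied in~\cite{KMT}. We do not bound the cost of computing these estimates.
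\end{remark}

\section{How sharp are the exponents?}\label{sec:sharp}

\subsection{Two sheets and a random edge}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Since $0<(1/\alpha-k)/(2k-1)<1$, we can choose $q>1$, equal to half an odd integer, with
\begin{equation}\label{eq:q}
\frac{1/\alpha-k}{2k-1}<1-\frac1q.
\end{equation}
Let
\[
X=\{(x,z,y)\in[0,1]\times\bbR^{k-1}\times\bbR:\ \|z\|\le1,\ |y|=x^q+\|z\|\}.
\]
This set consists of two Lipschitz graphs over a convex body, which meet only at the origin. So it is contractible, and its uniform measure has exponent $k$. For $k=1$, it is the curve $(t^2,t^{2q})$ with $t\in[-1,1]$.

Put $r=N^{-\alpha}$ and $m=q(r/2)^{1-1/q}$, the slope of $x^q$ where $x^q=r/2$. Define $w,\zeta>0$ by
\[
\zeta=w^2/r,\qquad Nw\zeta^{k-1}=1.
\]
Then $w/r=r^{(1/\alpha-k)/(2k-1)}\to0$, while $w/(rm)\to\infty$ by \eqref{eq:q}. The interval
\[
J=\{x\ge0:\ r/2-2\zeta\le x^q\le r/2-\zeta\}
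\]
has length at least $\zeta/m=w\cdot w/(rm)$. So it contains a number of disjoint closed intervals of length $9w$ that tends to infinity. We call them \emph{windows}.

The \emph{box} of a window is the part of $X$ with $x$ in the window and $\|z\|\le6\zeta$. Its two \emph{cores}, one on each sheet, are the parts with $x$ in the middle ninth of the window and $\|z\|\le\zeta/10$. A window is \emph{lonely} if its box contains exactly two sample points, one in each core.

Boxes and cores have measure comparable to $1/N$, uniformly over the windows. For any fixed number of windows, the Poisson approximation shows that they are lonely asymptotically independently, each with probability bounded away from zero. Hence some window is lonely with probability tending to $1$.

Let $a$ and $b$ be the two points of a lonely window. For large $N$,
\[
\|a-b\|^2\le w^2+(\zeta/5)^2+(r-1.8\zeta)^2\le r^2,
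\]
so $ab$ is an edge. We claim that it lies in no triangle.

Let $(x,z,y)$ be $a$ or $b$. Let $(x',z',y')$ be a point of the opposite sheet at distance at most $r$ from it, and put $\Delta=|x-x'|$. By convexity, $(x')^q\ge x^q-m\Delta$. Hence
\[
|y-y'|\ge r-4\zeta-m\Delta+\|z'\|.
\]
We combine this with $|y-y'|^2\ge r^2+2r(|y-y'|-r)$ and $\Delta^2+|y-y'|^2\le r^2$. For large $N$, we obtain
\[
\Delta^2+2r\|z'\|\le8w^2+2rm\Delta\le8w^2+w\Delta.
\]
Thus $\Delta\le4w$ and $\|z'\|\le6\zeta$, so the point lies in the box. A third vertex of a triangle would be on the sheet opposite to $a$ or to $b$, and hence in the box. This proves the claim.

Finally, $Nr^k/\log N\to\infty$. So, with probability tending to $1$, the points on each sheet are $r/10$-dense in that sheet. They then span two connected graphs, joined by an edge near the origin. That edge is not $ab$, because the elements of $J$ are of order $r^{1/q}\gg r$. Hence $ab$ lies on a cycle of the graph. This cycle is not a boundary, since $ab$ lies in no triangle.
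\end{proof}

\subsection{A horn and a false neck}\label{sec:horn}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Choose an integer $q\ge2$ with $3-2/q>\alpha$. Let $X$ be the contractible surface $x^2+y^2=z^{2q}$, $0\le z\le1$, with its arc-length distance $d$.

Given a small $r$, define $u$ by $r=(2\pi/3)u^q$, and put $m=(2\pi/3)qu^{q-1}$. Let $a_1,a_2,a_3$ be equally spaced on the circle at height $u$, so that $d(a_i,a_j)\le r$. We claim that
\begin{equation}\label{eq:radius}
\max_i d(x,a_i)\ge r/\sqrt{1+m^2}\qquad\text{for all }x\in X.
\end{equation}
A path from some $a_i$ to the apex has length at least $u\ge r$. So we may assume that $x$ is not the apex, and consider only paths that avoid it. One of the $a_i$ differs from $x$ by an angle of at least $2\pi/3$ around the axis. If a path from this $a_i$ to $x$ has lowest height $u-v$, then its length is at least
\[
\sqrt{v^2+(2\pi/3)^2(u-v)^{2q}}\ge\sqrt{v^2+\max\{0,r-mv\}^2}\ge r/\sqrt{1+m^2}.
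\]
This proves \eqref{eq:radius}.

Put $\delta=rm^2=O(r^{3-2/q})$ and $s=r-\delta$, so that $s<r/\sqrt{1+m^2}$. Let $Y$ be the set $X$ with the following distance $D$. On the three pairs $a_ia_j$, put $D=d$. On all other pairs of distinct points, put $D=d+\delta$. This is a metric, because a triangle with two exceptional sides has three. Its Gromov--Hausdorff distance from $(X,d)$ is at most $\delta\le r^\alpha$ for small $r$.

The edges of $\Rips(Y,r)$ are the pairs with $d\le s$, together with the three exceptional pairs. By \eqref{eq:radius}, the triangle $a_1a_2a_3$ is a maximal simplex of $\Rips(Y,r)$. It does not belong to the subcomplex $\Rips((X,d),s)$.

Each edge $a_ia_j$ forms a triangle with the midpoint of the corresponding arc of the circle. Through these three triangles, the boundary of $a_1a_2a_3$ is homologous to a hexagon in $\Rips((X,d),s)$. That complex is contractible by Theorem~\ref{thm:latschev}, so the hexagon bounds in it. We obtain a $2$-cycle in which the maximal simplex $a_1a_2a_3$ has coefficient $1$. Such a cycle is not a boundary.
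\end{proof}

\section{Conclusions}

A single Rips complex of imperfect random points recovers the homotopy type of a connected compact semialgebraic set, in the Euclidean and in the arc-length metric. At a small scale $r$, it suffices to take $r^{-(3k-1)}$ points from a measure of exponent $k$, with distances accurate to $r^3$. For polynomial curves, $N$ points with sampling error $1/N$ suffice at scale $N^{-1/2}$.

Two questions remain. First, our proof gives no explicit value for $\rho$. A bound in terms of the degree and a condition number would require quantitative forms of Theorems~\ref{thm:KO} and~\ref{thm:strat}. Second, we have proved that $3k-1$ is optimal only for the Euclidean metric. The best exponent for random samples in the arc-length metric is open in dimension two and higher.

\end{document}
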